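\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{a4,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}

\title{An elementary proof of consistency for moment based estimators of supOU models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
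\maketitle

\noindent{\small{\bf Summary:}
We give a short direct proof of the theorem of Stelzer, Tosstorff and Wittlinger that the generalized method of moments (GMM) is consistent for supOU processes, integrated supOU processes and the supOU stochastic volatility model. One covariance inequality handles all three models, and neither mixing criteria nor an ergodic theorem are needed. We make explicit the regularity of the moment function which the original statement leaves tacit, and show that it cannot be omitted. Moreover, Rolle's theorem shows that the mean, the variance and two autocovariances identify the parameters in all three models. For two of the models this confirms a conjecture of the same authors.}

{\renewcommand{\thefootnote}{}
\footnotetext{AMS 2020 subject classification: Primary: 62M09, 62M10; Secondary: 60G10, 60G51, 62F12}}

\section{Introduction}

A stationary L\'evy-driven Ornstein-Uhlenbeck (OU) process $\int_{-\infty}^t e^{a(t-s)}dL_s$ forgets every jump of $L$ at the same rate $|a|$, so its autocorrelations are exponential. \citet{BN01} let each jump carry its own random rate. The resulting superpositions of OU processes, or supOU processes, can have long memory. Their theory was developed further in \citet{BS11}, and in \citet{BS13} they serve as the volatility of a stochastic volatility (SV) model.

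No tractable likelihood is available for these models, and \citet{STW} therefore estimate them by the generalized method of moments. Their main result, Theorem 3.1, says that the estimator is consistent whenever the moment conditions identify the parameter. Its printed proof is brief because the work is done elsewhere. \citet{FS13} extend the mixing criteria of Maruyama and of Rosi\'nski and \.Zak to multivariate infinitely divisible processes, verify them for mixed moving averages, and then establish mixing of the integrated volatility and of the log returns. The ergodic theorem turns this into a law of large numbers, and Theorem 1.1 of \citet{Matyas} is invoked to conclude. A second route was opened by \citet{CS19}, who truncate the kernel of the moving average. Under moment conditions on the noise they obtain weak dependence coefficients for Lipschitz functions, and from these central limit theorems. \citet{MV25} build on that theory for graph supOU processes.

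For consistency much less is needed. In each model the observation at time $n$ is a function of independent blocks of noise up to time $n$. We approximate the \emph{function of the data} to be averaged, instead of the kernel, by its conditional expectation given the recent blocks. Its autocovariances are then seen at once to tend to zero, and the law of large numbers follows. No estimate involving the kernel or the L\'evy measure occurs, and the three models need no separate treatment. The complete proof consists of Lemma \ref{lem:lln} and the compactness argument for Theorem \ref{th:main}. The only limit theorem it uses is that $\E(\xi\mid\cG_h)\to\xi$ in $L^1$ if $\xi$ is integrable and measurable with respect to the $\sigma$-field generated by an increasing sequence of $\sigma$-fields $\cG_h$ (L\'evy's upward theorem).

The ingredients are classical. The approximation step is the one behind Kolmogorov's zero-one law and the ergodicity of functions of an i.i.d.\ sequence, see \citet{Billingsley}; its closest relative in the supOU literature is the truncation of \citet{CS19}. The compactness argument is standard for extremum estimators, see \citet{Newey}. Our point is that these two steps suffice.

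Two comments on the hypotheses are in order. First, the statement in \citet{STW} asks only for a measurable, identifying moment function, whereas the general GMM theorem used in its proof also needs control of the sample moments uniformly in the parameter. Read literally, the statement is false (Section \ref{sec:counter}). We prove it under stochastic equicontinuity, which follows from the usual sets of GMM regularity conditions and is automatic for the moment functions of \citet{STW} with any finite number of lags (Section \ref{sec:reg}). Nothing is assumed about the processes beyond their existence.

Second, for the integrated process and the SV model \citet{STW} verify identifiability only from infinitely many lags, and they conjecture that finitely many are enough. We show that lags $0,1,2$ are enough. Their argument for the supOU process itself counts the zeros of a convex function. We count zeros too, by Rolle's theorem as in the theory of Tchebycheff systems \citep{KS66}, but in the time variable, and this covers all three models. We do not know of an earlier proof of the conjecture.

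Section 2 recalls the models. Section 3 contains the proofs of consistency and identifiability. Section 4 illustrates the hypotheses by examples, and Section 5 concludes.

\section{Review of the three models}

We collect only the definitions and the first two moments. More background can be found in \citet{BN01} and \citet{BS11,BS13}. Throughout, $\R_-=(-\infty,0)$, the sampling interval $\Delta>0$ is fixed, stationary means strictly stationary, and $\sigma$-fields are completed by the null sets.

\subsection{SupOU processes and their integrals}

Let $\pi$ be a probability measure on $\R_-$, let $\Pi$ be its product with Lebesgue measure on $\R$, and let $\phi$ be the cumulant transform of $L_1$, where $L$ is a L\'evy process with triplet $(\gamma,\Sigma,\nu)$. A L\'evy basis with generating quadruple $(\gamma,\Sigma,\nu,\pi)$ is a family of random variables $\Lambda(C)$, indexed by the Borel sets $C\subset\R_-\times\R$ with $\Pi(C)<\infty$, which is countably additive, takes independent values on disjoint sets, and satisfies $\E e^{iu\Lambda(C)}=e^{\phi(u)\Pi(C)}$.

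\begin{definition}[supOU process]
Suppose that $\int_{|x|>1}\log|x|\,\nu(dx)<\infty$ and $\int_{\R_-}|A|^{-1}\pi(dA)<\infty$. The supOU process driven by $\Lambda$ is
\begin{equation}\label{eq:X}
X_t=\int_{\R_-}\int_{-\infty}^t e^{A(t-s)}\Lambda(dA,ds),\qquad t\in\R .
\end{equation}
\end{definition}

Under these two conditions the integral exists as a limit in probability of integrals of simple functions, and $X$ is stationary \citep[Theorem 3.1]{BS11}.

In the other two models $L$ is a subordinator. By the L\'evy-It\^o decomposition, $\Lambda$ can then be taken to be a non-negative random measure and \eqref{eq:X} to be a pathwise integral. The paths of $X$ are locally bounded, since $0\le X_t\le X_u+\Lambda(\R_-\times(u,t])$ for $u\le t$.

\begin{definition}[integrated supOU process]
If $L$ is a subordinator, the integrated supOU process is
\[
V_n=\int_{(n-1)\Delta}^{n\Delta}X_s\,ds,\qquad n\in\Z .
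\]
\end{definition}

The sequence $V$ inherits stationarity from $X$.

\subsection{The stochastic volatility model}

\begin{definition}[supOU SV model]
Let $L$ be a subordinator and $W$ a standard Brownian motion independent of $\Lambda$. The log returns of the supOU SV model are
\[
Y_n=\int_{(n-1)\Delta}^{n\Delta}\sqrt{X_s}\,dW_s,\qquad n\in\Z .
\]
\end{definition}

Here we have extended $W$ to negative times, which does not affect $Y_1,Y_2,\dots$. Given $\Lambda$, the $Y_n$ are independent and $N(0,V_n)$ distributed. Hence $Y$ is stationary and
\begin{equation}\label{eq:Ymom}
\E Y_0^2=\E V_0,\qquad \E Y_0^4=3\,\E V_0^2,\qquad \E(Y_0^2Y_h^2)=\E(V_0V_h)\quad(h\ge1).
\end{equation}

\subsection{Gamma distributed mean reversion}\label{sec:gamma}

In the semiparametric specification of \citet{STW}, $L_1$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and $\pi$ is the law of $BR$ with $B<0$, $R\sim\Gamma(\alpha,1)$ and $\alpha>1$. The parameter is
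\[
\beta=(\mu,\sigma^2,\alpha,B)\in\Theta^*:=\R\times(0,\infty)\times(1,\infty)\times\R_- .
\]
For $k,l\in L^1(\Pi)\cap L^2(\Pi)$, the integral $\int k\,d\Lambda$ has mean $\mu\int k\,d\Pi$, and its covariance with $\int l\,d\Lambda$ is $\sigma^2\int kl\,d\Pi$. For $t\ge0$ we have
\[
\int_{\R_-}\frac{e^{At}}{|A|}\,\pi(dA)=\frac{1}{|B|\Gamma(\alpha)}\int_0^\infty x^{\alpha-2}e^{-(1-Bt)x}dx=\frac{(1-Bt)^{1-\alpha}}{|B|(\alpha-1)} .
\]
Thus $\E X_0=a_\beta$ and $\cov(X_0,X_t)=r_\beta(t)$, where
\begin{equation}\label{eq:r}
a_\beta:=\frac{\mu}{|B|(\alpha-1)},\qquad r_\beta(t):=\frac{\sigma^2(1-Bt)^{1-\alpha}}{2|B|(\alpha-1)} .
\end{equation}
Long memory corresponds to $\alpha<2$. By Fubini's theorem, $\E V_0=\Delta a_\beta$ and $\cov(V_0,V_h)=c_\beta(h)$, where
\begin{equation}\label{eq:c}
c_\beta(h):=\int_0^\Delta\int_{h\Delta}^{(h+1)\Delta}r_\beta(|u-s|)\,du\,ds .
\end{equation}
There will be no need to evaluate this integral. The quantities in \eqref{eq:r} and \eqref{eq:c} are defined and continuous in $\beta$ on all of $\Theta^*$.

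\section{Consistency of moment based estimation}

Let $(Z_n)_{n\in\Z}$ be any one of the stationary sequences $(X_{n\Delta})$, $(V_n)$ and $(Y_n)$. Up to and including Theorem \ref{th:main}, $\pi$ need not be a Gamma law and $L$ need not have a mean. Fix an integer $m\ge0$ and write $Z_t^{(m)}=(Z_t,\dots,Z_{t+m})$.

For $k\in\Z$ let $\cN_k$ be the $\sigma$-field generated by the restriction of $\Lambda$ to $\R_-\times((k-1)\Delta,k\Delta]$ and, in the SV model, by the increments of $W$ on $[(k-1)\Delta,k\Delta]$. Apart from stationarity we use only the following fact, which is read off from the definitions:
\begin{equation}\label{eq:causal}
\text{the $\cN_k$ are independent, and $Z_n$ is $\sigma(\cN_k:k\le n)$-measurable.}
\end{equation}

\begin{lemma}[Law of large numbers]\label{lem:lln}
Let $\varphi:\R^{m+1}\to\R$ be measurable and let $\xi_t=\varphi(Z_t^{(m)})$ be integrable. Then $\frac1n\sum_{t=1}^n\xi_t\to\E\xi_0$ in $L^1$.
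\end{lemma}

\begin{proof}
Replacing $\varphi$ by $\varphi1_{\{|\varphi|\le c\}}$ changes $\frac1n\sum_{t=1}^n\xi_t-\E\xi_0$ by at most $2\E(|\xi_0|1_{\{|\xi_0|>c\}})$ in $L^1$, uniformly in $n$. So we may assume that $\varphi$ is bounded and, after centring and scaling, that $\E\xi_0=0$ and $|\varphi|\le1$.

Put $\cG_h=\sigma(\cN_k:k>m-h)$. By \eqref{eq:causal}, $\xi_{-h}$ is independent of $\cG_h$, and therefore
\begin{equation}\label{eq:key}
|\E(\xi_{-h}\xi_0)|=\big|\E\big[\xi_{-h}\big(\xi_0-\E(\xi_0\mid\cG_h)\big)\big]\big|\le\E\big|\xi_0-\E(\xi_0\mid\cG_h)\big| .
\end{equation}
The right-hand side tends to $0$ as $h\to\infty$, because the $\cG_h$ increase and generate $\sigma(\cN_k:k\in\Z)$. By stationarity,
\[
\E\Big(\frac1n\sum_{t=1}^n\xi_t\Big)^2\le\frac2n\sum_{h=0}^{n-1}|\E(\xi_{-h}\xi_0)|\longrightarrow0 .\qedhere
\]
\end{proof}

We turn to the estimator. Let $\Theta\subset\R^p$ be a compact set containing the true parameter $\beta_0$, and let $f:\R^{m+1}\times\Theta\to\R^d$ be a measurable moment function such that $f(Z_0^{(m)},\beta)$ is integrable for each $\beta$. Given $n+m$ observations, put
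\[
g_n(\beta)=\frac1n\sum_{t=1}^nf(Z_t^{(m)},\beta),\qquad g(\beta)=\E f(Z_0^{(m)},\beta).
\]
A \emph{GMM estimator} is a random variable $\hat\beta_n$ which minimizes $g_n(\beta)'I_n\,g_n(\beta)$ over $\Theta$. The weighting matrices $I_n$ are symmetric and positive definite. They may depend on the data, as long as the operator norms $\|I_n\|$ and $\|I_n^{-1}\|$ are bounded in probability. This includes every fixed positive definite matrix, and estimated matrices with a positive definite limit in probability.

The regularity condition mentioned in the introduction concerns the modulus of continuity
\[
w_n(\delta)=\sup\{|g_n(\beta)-g_n(\tilde\beta)|:\beta,\tilde\beta\in\Theta,\ |\beta-\tilde\beta|<\delta\}.
\]

\begin{assume}[Stochastic equicontinuity]\label{as:eq}
For every $\eta\in(0,1)$ there is $\delta=\delta(\eta)>0$ such that $\limsup_{n\to\infty}\P(w_n(\delta)>\eta)\le\eta$.
\end{assume}

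\begin{theorem}[Consistency]\label{th:main}
Let $Z$ be a sampled supOU process, an integrated supOU process or the sequence of log returns of a supOU SV model. Suppose that $g(\beta)=0$ if and only if $\beta=\beta_0$, and that Assumption \ref{as:eq} holds. Then every GMM estimator $\hat\beta_n$ converges to $\beta_0$ in probability.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lln}, $g_n(\beta)\to g(\beta)$ in probability for every $\beta$. Assumption \ref{as:eq} thus forces $|g(\beta)-g(\tilde\beta)|\le\eta$ whenever $|\beta-\tilde\beta|<\delta(\eta)$, so $g$ is continuous. Comparing the objective at $\hat\beta_n$ and at $\beta_0$ gives
\begin{equation}\label{eq:min}
|g_n(\hat\beta_n)|^2\le\|I_n^{-1}\|\,\|I_n\|\,|g_n(\beta_0)|^2\longrightarrow0\quad\text{in probability.}
\end{equation}

Fix $\varepsilon>0$. On the compact set $K=\{\beta\in\Theta:|\beta-\beta_0|\ge\varepsilon\}$ we have $|g|\ge3\eta$ for all sufficiently small $\eta>0$. For such an $\eta$, cover $K$ by finitely many open balls of radius $\delta(\eta)$ with centres $\beta_1,\dots,\beta_J\in K$. With probability tending to one, $|g_n(\beta_j)|>2\eta$ for $j=1,\dots,J$ and $|g_n(\hat\beta_n)|<\eta$. On this event $\hat\beta_n\in K$ implies $w_n(\delta(\eta))>\eta$. Hence $\limsup_n\P(\hat\beta_n\in K)\le\eta$, and we let $\eta\to0$.
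\end{proof}

This completes the proof of the main theorem. In the rest of the section we verify its identifiability hypothesis under the specification of Section \ref{sec:gamma}, with $m\ge2$. The moment functions of \citet{STW}, taken up to lag $m$, are of the form
\begin{equation}\label{eq:f}
f(z,\beta)=T(z)-M(\beta),\qquad z=(z_0,\dots,z_m).
\end{equation}
For the supOU process and the integrated process, $T(z)=(z_0,z_0^2,z_0z_1,\dots,z_0z_m)$, and $M$ is respectively
\begin{align*}
M_X(\beta)&=\big(a_\beta,\ a_\beta^2+r_\beta(0),\ a_\beta^2+r_\beta(\Delta),\ \dots,\ a_\beta^2+r_\beta(m\Delta)\big),\\
M_V(\beta)&=\big(\Delta a_\beta,\ \Delta^2a_\beta^2+c_\beta(0),\ \Delta^2a_\beta^2+c_\beta(1),\ \dots,\ \Delta^2a_\beta^2+c_\beta(m)\big).
\end{align*}
For the SV model, $T(z)=(z_0^2,z_0^4,z_0^2z_1^2,\dots,z_0^2z_m^2)$, and $M=M_Y$ is $M_V$ with its second entry multiplied by $3$. By \eqref{eq:Ymom} and Section \ref{sec:gamma}, in each case $T(Z_0^{(m)})$ is integrable and $g(\beta)=M(\beta_0)-M(\beta)$.

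\begin{proposition}[Identifiability from two lags]\label{prop:id}
For every $m\ge2$ the maps $M_X$, $M_V$ and $M_Y$ are injective on $\Theta^*$.
\end{proposition}

\begin{proof}
Suppose that $M(\beta)=M(\tilde\beta)$. The first entry gives $a_\beta=a_{\tilde\beta}$. We claim that $D=r_\beta-r_{\tilde\beta}$ has three distinct zeros in $[0,\infty)$. For $M_X$ these are $0,\Delta,2\Delta$. For $M_V$ and $M_Y$ we have $c_\beta(h)=c_{\tilde\beta}(h)$ for $h=0,1,2$, and we consider
\[
H(t)=\int_0^t\int_0^tD(|u-s|)\,du\,ds=2\int_0^t(t-s)D(s)\,ds .
\]
Then $H(0)=0$, and cutting $[0,k\Delta]^2$ into squares of side $\Delta$ gives
\[
H(k\Delta)=\sum_{i,j=1}^k\big(c_\beta(|i-j|)-c_{\tilde\beta}(|i-j|)\big)=0,\qquad k=1,2,3 .
\]
By Rolle's theorem $H'$ has three zeros in $(0,3\Delta)$, and it has a fourth at $0$. So $H''=2D$ has three zeros, as claimed.

Thus $\log r_\beta-\log r_{\tilde\beta}$ has three zeros and its derivative has two. This means that $r_\beta/r_\beta'$ and $r_{\tilde\beta}/r_{\tilde\beta}'$ agree at two points. But by \eqref{eq:r},
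\[
\frac{r_\beta(t)}{r_\beta'(t)}=\frac1{B(\alpha-1)}-\frac{t}{\alpha-1}
\]
is affine in $t$. Hence the slopes agree, which gives $\alpha=\tilde\alpha$, and so do the intercepts, which gives $B=\tilde B$. Any zero of $D$ now yields $\sigma^2=\tilde\sigma^2$, and $a_\beta=a_{\tilde\beta}$ yields $\mu=\tilde\mu$.
\end{proof}

Proposition \ref{prop:id} contains Propositions 3.2 and 3.4 and Corollary 3.5 of \citet{STW}, and it proves the conjecture at the end of their Section 3.

\begin{corollary}\label{cor:main}
Assume the specification of Section \ref{sec:gamma}, and let $\Theta\subset\Theta^*$ be compact with $\beta_0\in\Theta$. For every $m\ge2$, the GMM estimator with moment function \eqref{eq:f} is consistent in each of the three models.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:id}, $g$ vanishes only at $\beta_0$. Assumption \ref{as:eq} holds because $w_n$ is the modulus of continuity of the continuous function $M$ on the compact set $\Theta$. So Theorem \ref{th:main} applies.
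\end{proof}

\begin{remark}
If one is willing to use Birkhoff's theorem, the convergence in Corollary \ref{cor:main} is almost sure for a fixed weighting matrix $I$. Indeed, the averages in Lemma \ref{lem:lln} then converge almost surely, necessarily to their $L^1$ limit. By \eqref{eq:min},
\[
|M(\hat\beta_n)-M(\beta_0)|\le\big(1+\sqrt{\|I^{-1}\|\,\|I\|}\big)\,|g_n(\beta_0)|\to0\quad\text{a.s.},
\]
and a continuous injection on a compact set has a continuous inverse.
\end{remark}

\section{Illustrative examples}

The examples below delimit the hypotheses of Theorem \ref{th:main}. None of them is used in Section 3.

\subsection{The usual regularity conditions}\label{sec:reg}

We have seen that Assumption \ref{as:eq} is automatic for \eqref{eq:f}. It also holds under each of the conditions commonly imposed on a general moment function.

\begin{itemize}
\item[a)] Suppose that $g$ is continuous and $\sup_\Theta|g_n-g|\to0$ in probability. Then the assumption holds, because $w_n$ exceeds the modulus of continuity of $g$ by at most $2\sup_\Theta|g_n-g|$.

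\item[b)] Put $\omega(z,\beta,\rho)=\sup\{|f(z,\tilde\beta)-f(z,\beta)|:\tilde\beta\in\Theta,\ |\tilde\beta-\beta|<\rho\}$, and suppose that $\E\,\omega(Z_0^{(m)},\beta,\rho)\to0$ as $\rho\to0$ for every $\beta$. This is the first moment continuity of \citet{Hansen}. By dominated convergence it holds if $f$ is continuous in $\beta$ and has an integrable envelope. Cover $\Theta$ by finitely many open balls whose centre $\beta$ and radius $\rho$ satisfy $\E\,\omega(Z_0^{(m)},\beta,\rho)<\eta/2$. By Lemma \ref{lem:lln} applied to $\omega(\cdot,\beta,\rho)$, with probability tending to one $g_n$ oscillates by at most $\eta$ on each ball. So a Lebesgue number of the cover can serve as $\delta(\eta)$.
\end{itemize}

A variant of a) drops the continuity of $g$ and assumes instead that $|g|$ is bounded away from zero outside every neighbourhood of $\beta_0$. In that case consistency follows directly from \eqref{eq:min}, since $|g(\hat\beta_n)|\le|g_n(\hat\beta_n)|+\sup_\Theta|g_n-g|$.

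\subsection{Measurability alone is not sufficient}\label{sec:counter}

Let $Z$ be a sampled Gaussian supOU process ($\nu=0$, $\Sigma>0$) specified as in Section \ref{sec:gamma}. Let $m\ge1$, and let $\Theta$ have non-empty interior. Choose $\varepsilon>0$ and distinct points $\beta_1,\beta_2,\dots\in\Theta$ at distance at least $\varepsilon$ from $\beta_0$, and define
\[
f(z,\beta)=\begin{cases}z_0-z_1,&\beta=\beta_0,\\ 1_{\{z_0>k\}},&\beta=\beta_k,\ k\ge1,\\ 1,&\text{otherwise.}\end{cases}
\]
(For $d>1$, repeat this component.) The function $f$ is measurable. Since $\P(Z_0>k)>0$ for all $k$, its expectation $g$ vanishes exactly at $\beta_0$.

Now $g_n(\beta_0)=(Z_1-Z_{n+1})/n$ is Gaussian with positive variance, so it is almost surely non-zero. On the other hand $g_n(\beta_k)=0$ as soon as $k\ge\max(1,Z_1,\dots,Z_n)$. So minimizers exist for every $n$, and almost surely all of them lie in $\{\beta_1,\beta_2,\dots\}$. No GMM estimator is consistent. Some regularity of $f$ must therefore be read into Theorem 3.1 of \citet{STW}.

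\subsection{The two-step estimator}

In the setting of Corollary \ref{cor:main}, let $\tilde\beta_n$ be a GMM estimator with the identity as weighting matrix. The second step implemented in \citet{STW} uses $I_n=\hat S_n^{-1}$, where
\[
\hat S_n=\frac1n\sum_{t=1}^n\big(T(Z_t^{(m)})-M(\tilde\beta_n)\big)\big(T(Z_t^{(m)})-M(\tilde\beta_n)\big)' .
\]
We let $I_n$ be the identity when $\hat S_n$ is singular. Suppose that $T(Z_0^{(m)})$ has a finite and non-singular covariance matrix $S$. By Corollary \ref{cor:main}, $M(\tilde\beta_n)\to M(\beta_0)=\E T(Z_0^{(m)})$ in probability. Expanding the product and applying Lemma \ref{lem:lln} to the entries of $T$ and $TT'$ gives $\hat S_n\to S$ in probability. Thus the $I_n$ are admissible weighting matrices, and the two-step estimator is consistent by Corollary \ref{cor:main}.

\section{Conclusion}

Consistency of the GMM estimator in the three supOU models rests only on stationarity and on the independence of the noise over disjoint time intervals. Inequality \eqref{eq:key} takes the place of the mixing theory of infinitely divisible processes and of the ergodic theorem. Under Gamma distributed mean reversion, four moment conditions identify the four parameters. The estimators proposed by \citet{STW} are therefore consistent for every $m\ge2$, with short or long memory.

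The argument gives no rate of convergence. Distributional limits call for quantitative bounds on the dependence, such as those of \citet{CS19}.

\end{document}
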